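# Worst-case limits of the minimum range cut heuristic for the undirected s–t minimum cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two vertices $s$ and $t$ of a connected undirected multigraph on $n$ vertices, the heuristic of Dai, Imai, Iwano, Katoh, Ohtsuka and Yoshimura draws independent uniform edge weights and returns an $s$–$t$ cut of minimum range. We show that the worst-case probability that a given minimum $s$–$t$ cut is among the $s$–$t$ cuts of minimum range is $\exp(-\sqrt{(n\ln n)/2}+o(\sqrt n))$. If one keeps all upper-critical $s$–$t$ cuts, or all those that survive random contraction until $s$ and $t$ merge, the probability becomes $4^{-\sqrt n}$ up to a polynomial factor. We also construct simple graphs on which $l\ge2$ iterations miss the optimum by a factor $\Omega(n/(\log l\,\log(nl)))$ with probability at least $1-1/l$, however ties are broken. For $l\ge n$, this is best possible up to a logarithmic factor when all upper-critical cuts are kept. One of our tools is a reliability inequality of Moore–Shannon type that counts vertices instead of edges.

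## 1. Introduction

This paper determines how likely a minimum $s$–$t$ cut is, in the worst case, to have minimum range under random edge weights. We also bound how close the resulting heuristic comes to the optimum.

Let $G=(V,E)$ be a connected undirected multigraph with $n$ vertices, two of which are $s$ and $t$. Unless we say *global*, a *cut* is the set $C$ of edges between $S$ and $V-S$ for some $S$ with $s\in S$, $t\notin S$. Its *value* is $|C|$, and $\lambda$ denotes the minimum value. Integer capacities are represented by parallel edges. In one *iteration*, every edge receives an independent uniform weight $w(e)\in[0,1]$. We write $range(C)=\max w(C)-\min w(C)$ and consider three kinds of cuts.

1. A *minimum range cut* minimizes $range(C)$.
2. A *bottleneck cut* minimizes $\max w(C)$. If we run Karger's contraction algorithm [4] in decreasing order of weight, these are the cuts that remain just before $s$ and $t$ merge.
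3. A cut $C$ is *upper-critical* if no cut has all its weights in $[\min w(C),\max w(C))$. This is the $s$–$t$ form of a notion in [1], and it includes the first two kinds.

Dai et al. [1] proposed to compute a minimum range cut in each of $l$ iterations and to return the one of least value. Their experiments, with $l=\log_2 n$ and $l=\sqrt n$, gave even better solutions for $s$–$t$ cuts than for global cuts. They asked for a theoretical estimate of the quality of these solutions. For global cuts, they also asked whether the success probability differs significantly from that of Karger's algorithm. We study both questions for $s$–$t$ cuts.

The closest earlier work that we know is by Jenner, Fita Sanmartín and Hamprecht [3]. They proved that continuous or local contraction algorithms find a minimum $s$–$t$ cut with exponentially small probability on some graphs. Using parallel paths, they showed the same for local algorithms and every fixed approximation ratio below 2. Their algorithms keep contracting until only one cut is left. A minimum range algorithm, however, finds an interval of weights, and many cuts can be tied inside it. Their results leave open whether a good choice among tied cuts would rescue the heuristic.

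We first show that no choice does. There are simple graphs on which, with probability at least $1-1/l$, every upper-critical cut of $l$ iterations has value $\Omega(n/(\log l\,\log(nl)))\lambda$. For $l=\sqrt n$ the ratio is $\Omega(n/\log^2 n)$, whereas a single minimum range cut always has expected ratio below $4n$. The lower bound also covers the basic $s$–$t$ contraction algorithm of [3]. That algorithm skips only the edges that would merge $s$ and $t$, so it returns a bottleneck cut.

Second, we determine the success probabilities. Let $p_{\rm range}(n)$, $p_{\rm bot}(n)$ and $p_{\rm crit}(n)$ be the infimum, over all $G,s,t$ with $n$ vertices and all minimum cuts $C$, of the probability that $C$ is a cut of the respective kind. We prove

$$4^{-\sqrt{n-2}}\le p_{\rm bot}(n)\le p_{\rm crit}(n)=O(n^{5/4}4^{-\sqrt n}),$$

$$p_{\rm range}(n)=\exp\Bigl(-\sqrt{\tfrac12 n\ln n}+o(\sqrt n)\Bigr).$$

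The first inequality is an $s$–$t$ counterpart of Karger's bound $1/\binom n2$ for global cuts [4]. The second line shows that minimizing the range is worse by an unbounded factor in the exponent. The upper bounds hold on simple graphs with a unique minimum cut.

Third, put $\beta=2+n/\ln^2 l$. For $l\ge n$, the best upper-critical cut of $l$ iterations has worst-case ratio between $\Omega(\beta)$ and $O(\beta\log\beta)$ with high probability.

Apart from the bound $4n$, our positive results assert that a good cut is present among the tied ones. Selecting it is again a minimum cut problem, so they do not give faster algorithms. They show how nearly extremal our examples are.

Section 2 constructs the examples. Section 3 proves the reliability inequality and treats bottleneck and upper-critical cuts. Section 4 treats minimum range cuts, and Section 5 gives the upper bounds on the ratio. Section 6 lists what remains open.

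## 2. Hard networks

We use the distribution of the range $R$ of $\lambda$ independent uniform weights [1, Lemma 1]:

$$\Pr\{R\le x\}=\lambda x^{\lambda-1}-(\lambda-1)x^\lambda\qquad(0\le x\le 1). \tag{1}$$

For $\lambda\ge2$, its density is $\lambda(\lambda-1)x^{\lambda-2}(1-x)$.

Given integers with $2\le\lambda<M$, $k\ge2$ and $Mk\le n-3$, we define a simple $n$-vertex graph $G(\lambda,M,k)$. Take a clique on $n-2-M(k-1)\ge M+1$ vertices. Join $s$ to $\lambda$ of them, and call these edges $C_0$. Join one clique vertex to $t$ by $M$ internally disjoint paths of $k$ edges each.

A cut of value less than $M$ can neither split the clique nor separate it from $t$, so it contains $C_0$. Thus $C_0$ is the unique minimum cut. Notice also that any choice of one edge from each of the $M$ paths is a cut.

**Lemma 1.** *The following hold in $G(\lambda,M,k)$.*

(a) *For every integer $J\ge1$, the probability that $C_0$ is a minimum range cut is at most $\lambda J^{1-\lambda}+M^J\mathrm e^{-k}$.*

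(b) *The probability that some upper-critical cut has value less than $M$ is at most*

$$\min\Bigl\{M(k+1)\Big/\binom{\lambda+k}{k},\ \ (\lambda+1)2^{-\lambda}+M2^{-k}\Bigr\}.$$

**Proof.** Let $R=range(C_0)$. Say that a path *misses* an interval if none of its weights lies there.

(a) By (1), $\Pr\{R\le1/J\}\le\lambda J^{1-\lambda}$. Divide $[0,1]$ into $J$ equal intervals. If $R>1/J$ and $C_0$ has minimum range, each interval is missed by one of the $M$ paths. There are $M^J$ ways to assign the intervals to paths. A path misses $a$ given intervals with probability $(1-a/J)^k\le\mathrm e^{-ak/J}$. The paths are independent, so each assignment is realized with probability at most $\mathrm e^{-k}$.

(b) Such a cut contains $C_0$, so some path misses $[\min w(C_0),\max w(C_0))$. Given the weights of $C_0$, this has probability at most $M(1-R)^k$. The first bound follows from

$$\mathbb E(1-R)^k=\lambda(\lambda-1)\int_0^1x^{\lambda-2}(1-x)^{k+1}\,dx=(k+1)\Big/\binom{\lambda+k}{k}.$$

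The second follows from $\Pr\{R\le1/2\}=(\lambda+1)2^{-\lambda}$. □

**Theorem 2.** *There is a constant $c>0$ such that, for all $n,l\ge2$, some simple $n$-vertex graph has the following property. With probability at least $1-1/l$, every upper-critical cut in each of $l$ iterations has value at least $cn\lambda/(\ln l\cdot\ln(nl))$.*

**Proof.** Put $\lambda=\lceil6\log_2l\rceil$, $k=\lceil\log_2(nl^3)\rceil$ and $M=\lfloor(n-3)/k\rfloor$. If $M\le\lambda$, then $n=O(\ln l\cdot\ln(nl))$, and the claim is trivial for small $c$.

Otherwise, use $G(\lambda,M,k)$. Since $\lambda+1\le2^{\lambda/2}$ for $\lambda\ge6$, the second bound in Lemma 1(b) is at most $2/l^3$. Hence, except with probability at most $2/l^2\le1/l$, all the cuts in question have value at least $M\ge n/(2k)$. The resulting ratio is at least $n/(2k\lambda)$. □

## 3. Bottleneck and upper-critical cuts

### 3.1. Connection probabilities

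In this subsection, edges are independently *open* or *closed*. We first recall the sampling lemma of Karger, Klein and Tarjan [5] in the form that we need, with their argument.

**Lemma 3.** *Let each edge of a multigraph on $n$ vertices be closed with probability $\delta<1$. Let $Z$ count the edges that join different components of the open subgraph. Then $\mathbb EZ\le(n-1)\delta/(1-\delta)$, and $\Pr\{Z\ge j\}\le\binom{n+j}{j}\delta^j$ for integers $j\ge1$.*

**Proof.** Scan the edges, inspecting an edge only if its ends are not yet connected by inspected open edges. Inspections stop once $n-1$ open edges have been found. Every edge counted by $Z$ is inspected and closed. Thus $Z$ is dominated by the number of failures before the $(n-1)$th success in independent trials with failure probability $\delta$. That number has the stated mean, and it is at least $j$ only if $j$ of the first $n+j$ trials fail. □

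The next lemma is our main tool. Its greedy vertex order resembles the maximum adjacency order of [7], with connection probability in place of adjacency.

**Lemma 4.** *Let $H$ be a connected multigraph with $N$ vertices, at most $m$ edges $(m>0)$, and a root $r$. Let each edge be open with probability $1-\mathrm e^{-h}$, where $h>0$. There is a function $\phi\ge0$ on the vertices, with $\phi(r)=0$, such that each $v$ has an open path to $r$ with probability at least $\mathrm e^{-\phi(v)}$, and*

$$\sum_{(u,v)\in E(H)}|\phi(u)-\phi(v)|\le\min\Bigl\{\frac{(N-1)\ln^22}{h},\ m\ln\Bigl(1+\frac N{hm}\Bigr)\Bigr\}. \tag{2}$$

**Proof.** For a vertex set $A\ni r$ and a vertex $v\notin A$, let $\pi(A,v)$ be the probability of an open path from $v$ to $r$ inside $A\cup\{v\}$. Start with $v_1=r$ and $\pi_1=1$. Given $A_{i-1}=\{v_1,\dots,v_{i-1}\}$, choose $v_i$ to maximize $\pi(A_{i-1},v_i)$, and call the maximum $\pi_i$. It is positive because $H$ is connected. Define

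$$\mathrm e^{-\phi(v_i)}=\min_{j\le i}\pi_j .$$

Then $\phi$ is nondecreasing along the order. Moreover, $v_i$ has an open path to $r$ inside $A_i$ with probability at least $\mathrm e^{-\phi(v_i)}$.

Let $d_v$ count the edges from $v$ to $A=\{u\mid\phi(u)<\phi(v)\}$. Suppose $d=d_v\ge1$, and let $u_1,\dots,u_d$ be their ends in $A$, with repetitions. We have $A=A_{j-1}$, where $j$ is the first index with $\phi(v_j)=\phi(v)$. The minimum above drops at $j$, so $\pi_j=\mathrm e^{-\phi(v)}$. The choice of $v_j$ therefore gives $\pi(A,v)\le\mathrm e^{-\phi(v)}$.

Let $Y\le d$ count the indices $i$ for which $u_i$ has an open path to $r$ inside $A$. Concavity of $1-\mathrm e^{-hy}$ and the arithmetic–geometric mean inequality give

$$\mathrm e^{-\phi(v)}\ge\pi(A,v)=\mathbb E(1-\mathrm e^{-hY})\ge(1-\mathrm e^{-hd})\frac{\mathbb EY}{d}\ge(1-\mathrm e^{-hd})\exp\Bigl(-\frac1d\sum_i\phi(u_i)\Bigr).$$

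Taking logarithms, we obtain

$$\sum_{i=1}^d(\phi(v)-\phi(u_i))\le d\ln\frac1{1-\mathrm e^{-hd}}. \tag{3}$$

The left sides of (3), summed over $v\ne r$, form the left side of (2).

With $q=\mathrm e^{-hd}$, the right side of (3) equals $\ln q\,\ln(1-q)/h$. The function $\ln q\,\ln(1-q)$ is symmetric about $1/2$. Its derivative has the sign of $(1-q)\ln(1-q)-q\ln q$, which is concave on $[0,1/2]$ and vanishes at both ends. Hence its maximum is $\ln^22$, and the first bound follows.

The right side of (3) is also at most $d\ln(1+1/(hd))$, which is concave and increasing in $d$. Since $\sum_vd_v\le m$, Jensen's inequality gives the second bound. □

Suppose that every edge of $G$ fails with probability $q\in(0,1)$, and that $s$ and $t$ stay connected with probability $P$. Summing the differences of $\phi$ along $\lambda$ edge-disjoint $s$–$t$ paths gives

$$\log_2\frac1P\cdot\log_2\frac1{q^{\lambda}}\le n-1. \tag{4}$$

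Equality holds for an $s$–$t$ path with $q=1/2$. The length–width inequality of Moore and Shannon [6] (see also Duffin [2]) gives (4) with $|E|$ in place of $n-1$. We need the vertex form because $|E|$ is not bounded in terms of $n$.

### 3.2. Success probability

Fix a minimum cut $C$, with sides $S\ni s$ and $V-S$. By Menger's theorem, there are $\lambda$ edge-disjoint $s$–$t$ paths, each containing exactly one edge of $C$. For $e=(u_e,v_e)\in C$ with $u_e\in S$, let $Q_e$ be the set of the other edges on the path through $e$.

We say that $F\subseteq E-C$ *serves* $e$ if it connects $s$ to $u_e$ and $v_e$ to $t$. In that case, **every cut meets $F\cup\{e\}$**.

**Lemma 5.** *Let $\emptyset\ne C'\subseteq C$ and $|E|\le m$. Open the edges of $\bigcup_{e\in C'}Q_e$ independently with probability $1-\mathrm e^{-h}$. They serve an independently and uniformly chosen edge of $C'$ with probability at least $\exp(-\Phi/|C'|)$, where*

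$$\Phi=\min\Bigl\{\frac{(n-2)\ln^22}{h},\ m\ln\Bigl(1+\frac n{hm}\Bigr)\Bigr\}.$$

**Proof.** Apply Lemma 4 to the graph formed by these edges, with $s$ and $t$ identified as the root. It is connected and has at most $n-1$ vertices. Its parts in $S$ and $V-S$ share only the root, so $e$ is served with probability at least $\exp(-\phi(u_e)-\phi(v_e))$. The sum of the absolute differences of $\phi$ over $Q_e$ is at least $\phi(u_e)+\phi(v_e)$. The sets $Q_e$ are disjoint, so $\sum_{e\in C'}(\phi(u_e)+\phi(v_e))\le\Phi$. Jensen's inequality completes the proof. □

From now on, we say that an edge $e$ *arrives* at time $-\ln w(e)$. The arrival times are independent exponential variables of rate 1. A bottleneck cut is one whose first arrival is as late as possible.

**Theorem 6.** $4^{-\sqrt{n-2}}\le p_{\rm bot}(n)\le p_{\rm crit}(n)=O(n^{5/4}4^{-\sqrt n})$.

**Proof.** The first arrival in $C$ occurs at an exponential time $h$ of rate $\lambda$, on an independent uniform edge $e\in C$. If the edges of $E-C$ that have arrived by then serve $e$, every cut has an arrival by time $h$. Then $C$ is a bottleneck cut. Put $a=(n-2)\ln^22$ and $x=\lambda h$. By Lemma 5, this event has probability at least

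$$\int_0^\infty\mathrm e^{-x-a/x}\,dx\ge\int_{\sqrt a}^\infty\mathrm e^{-x-\sqrt a}\,dx=\mathrm e^{-2\sqrt a}=4^{-\sqrt{n-2}}.$$

For the upper bound, take $M=k=\lfloor\sqrt{n-3}\rfloor$ and $\lambda=k-1$. Lemma 1(b) gives $p_{\rm crit}(n)\le k(k+1)/\binom{2k-1}{k}=O(k^{5/2}4^{-k})$. □

## 4. Minimum range cuts

We keep the notation $C$ and $Q_e$, and let $p$ be the probability that $C$ is a minimum range cut. If $\lambda=1$, then $p=1$. We give three bounds, for small, intermediate and large $\lambda$.

Each proof conditions the weights of $C$ to lie in an interval. Their relative order remains uniformly random and independent of the weights outside $C$. For an interval $I$, let $F(I)$ be the set of edges of $E-C$ with weights outside $I$. If $F(I)$ serves $e$, every cut with all its weights in $I$ contains $e$.

### 4.1. Small connectivity

Here we make the range of $C$ so small that other cuts are unlikely to compete.

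**Lemma 7.** *If $2\le\lambda\le n$, then $\ln(1/p)\le(\lambda+2)\ln(44n/\lambda)$.*

**Proof.** Put $J=\lceil(22n/\lambda)^{\lambda/(\lambda-1)}\rceil$, and condition on $w(C)\subseteq[0,1/J]$. For $1\le j<J$, let $I_j=[(j-1)/J,(j+1)/J]$. Let $Z_j$ count the edges of $E-C$ that join different components of $(V,F(I_j))$. By Lemma 3,

$$\Pr\{Z_j\ge\lambda\text{ for some }j\}\le J\Bigl(\frac{2\mathrm en}{\lambda}\Bigr)^\lambda\Bigl(\frac2J\Bigr)^\lambda\le\Bigl(\frac{4\mathrm e}{22}\Bigr)^\lambda<\frac14 .$$

If $F(I_1)$ does not serve $e$, then $Q_e$ contains an edge counted by $Z_1$. A uniform edge of $C$ is therefore unserved with probability at most

$$\frac{\mathbb EZ_1}{\lambda}\le\frac{2n}{(J-2)\lambda}\le\frac1{10}.$$

Thus, with probability at least $1/2$, all $Z_j$ are less than $\lambda$ and $F(I_1)$ serves both the lightest and the heaviest edge of $C$.

Assume this, and let $C'$ be a cut of range at most $1/J$. Its weights lie in some $I_j$. If it were disjoint from $C$, we would have $Z_j\ge|C'|\ge\lambda$. So it meets $C$, and its weights lie in $I_1$. It then contains both extreme edges of $C$, and $range(C')\ge range(C)$.

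Hence $p\ge J^{-\lambda}/2$. The lemma follows from $J\le2(22n/\lambda)^{\lambda/(\lambda-1)}$ and $\lambda^2/(\lambda-1)\le\lambda+2$. □

### 4.2. Intermediate connectivity

Here we cover $[0,1]$ by short intervals and reserve one path to bypass each of them. The other paths supply most of the connections that the reserved paths need.

**Lemma 8.** *Let $J$ be an integer with $3\le J<\lambda$, and put $\delta=1/J+1/J^2$. Then*

$$\ln\frac1p\le2\lambda\ln J+\frac{(J+1)\delta}{(1-\delta)^2}\cdot\frac n{\lambda-J}.$$

**Proof.** Condition on $w(C)\subseteq[0,1/J^2]$, which has probability $J^{-2\lambda}$. For $1\le j\le J$, let

$$I_j=[(j-1)/J,\ j/J+1/J^2]\cap[0,1],$$

and put $I_0=I_1$. Each interval has length at most $\delta$. Let $e_0$ and $e_1$ be the lightest and heaviest edges of $C$, and let $e_2,\dots,e_J$ be the $J-1$ lightest of the rest, in order.

It suffices that $F(I_j)$ serve $e_j$ for all $0\le j\le J$. Indeed, a cut of range at most $1/J^2$ has its weights in some $I_j$ with $j\ge1$, and then it contains $e_j$. Since $w(e_j)<1/J$, this forces $j=1$. The cut then contains $e_0$ as well, so its range is at least that of $C$.

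Reveal the weights of $C$, and those of the $b=\lambda-J-1$ sets $Q_e$ with $e\notin\{e_0,\dots,e_J\}$. Let $A_j$ consist of the edges of these $b$ sets that belong to $F(I_j)$. By a fixed rule, choose a minimal $T_j\subseteq Q_{e_j}$ such that $A_j\cup T_j$ and $A_j\cup Q_{e_j}$ have the same components on $V$.

If the weights of $T_j$ avoid $I_j$, then $F(I_j)$ serves $e_j$. The sets $T_j$ are disjoint, and their weights have not been revealed. By Jensen's inequality, all $J+1$ conditions hold with probability at least

$$\mathbb E\,(1-\delta)^{\sum_j|T_j|}\ge\exp\Bigl(-\frac\delta{1-\delta}\sum_{j=0}^J\mathbb E|T_j|\Bigr). \tag{5}$$

To bound $\mathbb E|T_j|$, fix $j$. Add the $\lambda$ sets $Q_e\cap F(I_j)$ to the empty graph on $V$ in uniformly random order. Let $a_i$ be the expected decrease in the number of components at step $i$. Omitting the first set can only enlarge the decrease caused by the $(i+1)$th set. The sets are exchangeable, so $a_{i+1}\le a_i$. Since $\sum_ia_i\le n$, we obtain $a_{b+1}\le n/(\lambda-J)$.

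The tuple $(e_0,\dots,e_J)$ is uniformly random. Hence $a_{b+1}$ is also the expected decrease when $Q_{e_j}\cap F(I_j)$ is added to $A_j$. By minimality, $T_j$ is a forest after $A_j$ is contracted, so this decrease is at least $|T_j\cap F(I_j)|$. Therefore

$$(1-\delta)\,\mathbb E|T_j|\le a_{b+1}\le\frac n{\lambda-J}.$$

Substituting this in (5) proves the lemma. □

### 4.3. Large connectivity

Here we connect $s$ and $t$ once by very light edges and once by very heavy edges.

**Lemma 9.** *If $\lambda\ge4\sqrt n$, then $p\ge\frac14\mathrm e^{-7\sqrt n}$.*

**Proof.** Put $\theta=\sqrt n/\lambda\le1/4$. The event $w(C)\subseteq[\theta,1-\theta]$ has probability $(1-2\theta)^\lambda\ge\mathrm e^{-4\sqrt n}$. Split $C$ into fixed parts $C_1$ and $C_2$ of sizes $\lfloor\lambda/2\rfloor$ and $\lceil\lambda/2\rceil$. Independently, with probability at least $1/4$, the lightest edge $e_1$ of $C$ lies in $C_1$ and the heaviest edge $e_2$ lies in $C_2$. Given these events, $e_1$ and $e_2$ are independent and uniform in their parts.

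Require that the edges of $\bigcup_{e\in C_1}Q_e$ with weight below $\theta$ serve $e_1$. Require also that the edges of $\bigcup_{e\in C_2}Q_e$ with weight above $1-\theta$ serve $e_2$. The two requirements are independent. By Lemma 5, with $h=-\ln(1-\theta)\ge\theta$ and $|C_i|\ge\lambda/3$, each has probability at least $\exp(-3\sqrt n\ln^22)\ge\mathrm e^{-1.5\sqrt n}$.

When both hold, every cut has an edge of weight at most $w(e_1)$ and an edge of weight at least $w(e_2)$. Thus $C$ has minimum range. □

### 4.4. The worst case

**Theorem 10.** $p_{\rm range}(n)=\exp\bigl(-\sqrt{(n\ln n)/2}+o(\sqrt n)\bigr)$.

**Proof.** Let $n$ be large. Put $L=\sqrt{(n\ln n)/2}$ and $\lambda_0=n/L$. Then $\frac12\lambda_0\ln n=L$, and both $\lambda_0\ln\ln n$ and $L/\ln n$ are $o(\sqrt n)$. We first show that $\ln(1/p)\le L+o(\sqrt n)$, uniformly in $\lambda$.

Suppose $2\le\lambda\le\lambda_0$. Since $x\ln(44n/x)$ is increasing on $(0,n]$, Lemma 7 gives

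$$\ln(1/p)\le\lambda_0\ln(44L)+O(\ln n)=L+o(\sqrt n).$$

Suppose $\lambda_0\le\lambda\le4\sqrt n$. Lemma 8 with $J=\lceil\ln n\rceil$ gives

$$\ln(1/p)\le2\lambda\ln J+n/\lambda+O(L/\ln n).$$

The function $2\lambda\ln J+n/\lambda$ is convex, so it is largest at an end of this interval. At $\lambda_0$ it is $L+o(\sqrt n)$. At $4\sqrt n$ it is $O(\sqrt n\ln\ln n)$, which is less than $L$. Finally, Lemma 9 covers $\lambda\ge4\sqrt n$.

For the converse, apply Lemma 1(a) with

$$k=\lceil L\rceil,\qquad M=\lfloor(n-3)/k\rfloor,\qquad\lambda=M-1,\qquad J=\lfloor k/\ln^2n\rfloor.$$

Then $\lambda=\lambda_0-O(1)$, $\ln J=\frac12\ln n-O(\ln\ln n)$ and $J\ln M\le k/\ln n$. Both terms of the bound are therefore at most $\exp(-L+o(\sqrt n))$. □

## 5. Approximate solutions

We now bound how far Theorem 2 could be strengthened. For polynomially many iterations, the following lemma leaves room for only a factor $O(\log^2n)$.

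**Lemma 11.** *The largest value of a minimum range cut has expectation less than $4n\lambda$.*

**Proof.** Fix a minimum cut $C$, condition on its range $R$, and put $\theta=(1-R)/2$. A minimum range cut avoids one of the intervals $[0,\theta)$ and $(1-\theta,1]$. Apply Lemma 3 to $E-C$ twice, opening the edges with weights in the respective interval, and call the two counts $Z$ and $Z'$. Every minimum range cut has value at most $\lambda+Z+Z'$. The conditional expectation of this sum is at most $\lambda+4(n-1)/(1-R)$. By (1), $\mathbb E(1/(1-R))=\lambda$. □

For larger $l$, we use the second bound of Lemma 5 just before the last small cut is destroyed. Let $G_x$ be the multigraph obtained by contracting the edges that have arrived by time $x$ and deleting loops. A cut is *alive* at time $x$ if none of its edges has arrived. Until the time $\tau$ at which $s$ and $t$ merge, the alive cuts are exactly the cuts of $G_x$.

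**Lemma 12.** *Let $B\ge\lambda$ be an integer, and let $D$ satisfy $|E|+B\le DB$. With probability at least $\frac12\mathrm e^{-2D}(1+n/D^2)^{-D}$, some bottleneck cut has value at most $B$.*

**Proof.** Call a cut *small* if its value is at most $B$, and let $\mathcal S$ be the event in the lemma. Put $h=D/B$ and $q=(1+n/D^2)^{-D}$.

Let $\Gamma_x$ be the set of edges common to all small cuts alive at time $x$, with $\Gamma_x=\emptyset$ if none is alive. The last small cuts die exactly when an edge of the current set $\Gamma_x$ arrives. Each such edge arrives at rate 1, so the time of this event has density $\mathbb E|\Gamma_x|$. Hence

$$\int_0^\infty\mathbb E|\Gamma_x|\,dx=1. \tag{6}$$

Fix $x$, and condition on a history up to time $x$ with $\Gamma_x\ne\emptyset$. Choose a minimum cut $C$ of $G_x$. It is small, so $\Gamma_x\subseteq C$. For $e\in C$, let $p_e$ be the probability that the edges of $G_x-C$ arriving in $(x,x+h]$ serve $e$ in $G_x$.

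Take $g\in\Gamma_x$, and add $B-|C|$ parallel copies of $g$ to $G_x$. Every cut through $g$ now has value at least $B$, and no cut avoiding $g$ is small. So $C$ together with the copies is a minimum cut of value $B$. The new graph has at most $DB$ edges, and a copy of $g$ is served exactly when $g$ is. By memorylessness, Lemma 5 applies and gives

$$q\le\frac1B\Bigl(\sum_{e\in C}p_e+(B-|C|)p_g\Bigr)\le\frac1B\sum_{e\in C}p_e+p_g.$$

Averaging over $g\in\Gamma_x$ and using $|\Gamma_x|\le B$, we obtain

$$\sum_{e\in C}p_e\ge\tfrac12q\,|\Gamma_x|.$$

Now return to $G_x$. A given $e\in C$ is the first edge of $C$ to arrive, and does so in $(x+h,x+2h]$, with probability

$$\int_h^{2h}\mathrm e^{-|C|y}\,dy\ge h\,\mathrm e^{-2D}.$$

These events are disjoint for different $e$, and independent of the arrivals outside $C$. If one of them occurs and its edge $e$ is served by time $x+h$, then $C$ is a bottleneck cut and $e$ arrives at time $\tau$. Summing over $e$ and averaging over histories gives

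$$\Pr\{\mathcal S\text{ and }x+h<\tau\le x+2h\}\ge\tfrac12h\,\mathrm e^{-2D}q\ \mathbb E|\Gamma_x|.$$

Integrate over $x\ge0$. The left side contributes at most $h\Pr\{\mathcal S\}$, and (6) finishes the proof. □

**Theorem 13.** *Let $l\ge2$ and $\beta=2+n/\ln^2l$. In every connected multigraph on $n$ vertices, with probability at least $1-\mathrm e^{-\sqrt l/4}$, one of $l$ independent iterations has a bottleneck cut of value $O(\beta\log\beta)\lambda$.*

**Proof.** Put

$$y=\ln l,\qquad D=\frac y{100\ln\beta},\qquad B=\Bigl(1+\Bigl\lceil\frac{24n}{yD}\Bigr\rceil\Bigr)\lambda .$$

Then $B=O(\beta\log\beta)\lambda$. A fixed minimum cut $C$ is alive at time $x=y/(4\lambda)$ with probability $\mathrm e^{-y/4}$. Apply Lemma 3 to $E-C$ with $\delta=\mathrm e^{-x}$. Its count $Z$ is independent of that event and has mean at most $n/x$. By Markov's inequality, with probability at least $\frac12\mathrm e^{-y/4}$, the cut $C$ is alive and $G_x$ has $m\le\lambda+8n\lambda/y$ edges. Condition on such a history.

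If $D<3$, then $m\le B$, so every bottleneck cut has value at most $B$.

If $D\ge3$, then $m+B\le2B+DB/3\le DB$, so Lemma 12 applies to $G_x$. Since $1+n/D^2\le10^4\beta^3$ and $\beta\ge2$, we have

$$2D+D\ln(1+n/D^2)\le20D\ln\beta=y/5.$$

In either case, an iteration has a bottleneck cut of value at most $B$ with probability at least $\frac14\mathrm e^{-y/4-y/5}\ge1/(4\sqrt l)$. The iterations are independent, and the theorem follows. □

For $l\ge n$ we have $\ln(nl)\le2\ln l$. Since every ratio is at least 1, Theorem 2 then gives the lower bound $\Omega(\beta)$ stated in the introduction.

## 6. Conclusion

We determined the worst-case probability that a minimum $s$–$t$ cut is a minimum range cut, a bottleneck cut, or an upper-critical cut, including the leading constant of each exponent. One family of graphs, a small cut in series with parallel paths, attains all three exponents. It also shows that polynomially many iterations cannot guarantee a ratio better than $\Omega(n/\log^2n)$ under any rule for breaking ties. The good experimental behavior reported in [1] must therefore depend on properties of the networks tested.

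Two gaps remain. For upper-critical cuts, we do not know whether the factor $\log\beta$ in Theorem 13 is necessary. For minimum range cuts alone, we have not determined the best ratio when $l$ lies between a polynomial and $1/p_{\rm range}(n)$. Our analysis also does not cover global cuts, or the two-weight shortcut for capacitated networks in [1, Eq. (1)].
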